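# Clique, Cut and Hypermetric Inequalities for Quadratic Spanning Trees: NP-Hardness of Separation and Lattice Hardness of Dominating Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique and cut inequalities of the boolean quadric polytope are natural candidates for strengthening lower bounds for the quadratic minimum spanning tree problem. We first show that it is NP-Hard to distinguish points that violate one inequality of each kind, by almost the largest amount that semidefiniteness allows, from points that satisfy all gap inequalities. This holds even for points that survive $n^{1-\varepsilon}$ levels of the Lasserre hierarchy, where $n$ is the number of vertices and $\varepsilon>0$ is fixed. It follows that clique, cut, hypermetric, Boros-Hammer and gap inequalities are all strongly NP-Hard to separate, and that testing hypermetricity is coNP-Complete. We then ask whether some other tractable method can dominate the clique or the cut inequalities. Any polynomial time routine that cuts off all points violating them, with whatever valid inequalities, solves the gap shortest vector problem in dimension $d$ within a factor $O(\sqrt d)$. Any polynomial time lower bound that dominates the reformulation-linearization bound strengthened by them does the same for the closest vector problem. In these two results, lattice hardness cannot be replaced by many-one NP-Hardness unless NP = coNP.

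**Keywords:** Quadratic 0-1 programming, Spanning trees, Separation, Hypermetric inequalities, Lattices

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges, and let $Q=(q_{ij})_{i,j\in E}$ be a rational matrix. The quadratic minimum spanning tree problem (QMSTP) asks for a spanning tree whose incidence vector $\mathbf x$ minimizes

$$\sum_{i,j\in E}q_{ij}x_ix_j .$$

Exact algorithms replace each product $x_ix_j$ by a variable $y_{ij}$ and bound the optimum by means of valid inequalities.

Pereira, Gendreau and da Cunha [20] obtain such a formulation, $F_1$, from the reformulation-linearization technique (RLT), and find that its duality gaps can be large. Further facets are available, since Lee and Leung [15] showed that clique and cut inequalities define facets of the boolean quadric forest polytope. These inequalities are not used in [20], where it is remarked that the authors know no polynomial time separation algorithm for them.

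This raises two questions. The first is whether the inequalities can be separated efficiently. The second is whether their strength can be obtained by any efficient method. The stable set problem shows that the questions differ: its clique inequalities are NP-Hard to separate, yet all of them are implied by a tractable semidefinite relaxation [13]. We answer the first question negatively unless P = NP, and the second negatively unless standard lattice problems can be solved in polynomial time.

### 1.1 Literature Review

Clique, cut and generalized cut inequalities for the boolean quadric polytope (BQP) are due to Padberg [19]. They are special cases of the inequalities of Boros and Hammer [7]. Under the linear equivalence between BQP and the cut polytope, the latter also contain the odd clique inequalities [5] and the hypermetric inequalities [9]. All of these are implied by the gap inequalities of Laurent and Poljak [14].

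The complexity of separating these families is a long-standing question, discussed in [9, 10, 17]. Avis and Grishukhin [3] used the relation between hypermetrics and empty spheres in lattices to place hypermetricity in coNP. They also proved hardness when the sum of the absolute values of the coefficients is prescribed.

The work closest to our Section 3 is that of Wei, Xu and Yu [22]. They prove that separating split inequalities, the analogue of the Boros-Hammer inequalities for general integer variables, is strongly NP-Hard. Our points satisfy the binary identities $y_{ii}=x_i$, our violated inequalities have unit coefficients, and in the opposite case all gap inequalities hold.

Semidefinite bounds and extended formulations for QMSTP are studied in [8, 21]. The results of Lee, Raghavendra and Steurer [16] show that no semidefinite formulation of polynomial size implies all clique inequalities of BQP. Size bounds do not exclude algorithms, however. For instance, one of the Lagrangian schemes in [20] enforces all blossom inequalities by calling a matching algorithm. We are not aware of earlier hardness results that cover arbitrary methods dominating the clique or the cut inequalities.

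Our proofs use the knapsack functional of Grigoriev [12], the set cover lattices of Arora et al. [2], the parity argument of Goldreich et al. [11], and estimates for Gaussian measures on lattices [4, 18]. The averaging argument in Section 4.3 adapts the certificate of Aharonov and Regev [1].

### 1.2 Outline of the Paper and Main Contributions

In Section 2, we define the inequalities and give a construction that turns a mean vector and a covariance matrix into a fractional point for QMSTP.

In Section 3, we prove NP-Hardness of separation for all the families above with a single reduction (Theorem 1). It holds for points that already satisfy high levels of the RLT and Lasserre hierarchies and of the hierarchy in [20]. The amount of violation in the theorem is best possible unless P = NP.

In Section 4, we drop every restriction on the method used. We reduce gap lattice problems with factor $O(\sqrt d)$ to any cutting plane routine (Theorem 2) and to any lower bounding procedure (Theorem 3) that dominates the clique or the cut inequalities. One elementary encoding lemma is proved in Appendix A.

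## 2 Formulations, Valid Inequalities and Fractional Points

Let $\mathbb B=\{0,1\}$, and let $|\cdot|$ denote the Euclidean norm when applied to a vector. A *point* is a pair $(\mathbf x,\mathbf y)$ with $y_{ij}=y_{ji}$ and $y_{ii}=x_i$. We work with polynomials in variables $X_i$, $i\in E$, modulo $X_i^2=X_i$, and write $X(S)=\sum_{i\in S}X_i$. A point defines a linear functional on polynomials of degree at most two:

$$\langle 1\rangle=1,\qquad \langle X_i\rangle=x_i,\qquad \langle X_iX_j\rangle=y_{ij}.$$

The point is *semidefinite* if $\langle f^2\rangle\ge0$ for every affine $f$. We denote by $\mathrm{QST}(G)$ the convex hull of the points $(\mathbf x,\mathbf x\mathbf x^T)$ given by spanning trees. It is contained in the BQP on $m$ variables.

### 2.1 Relaxations and Valid Inequalities

Call an affine function *valid* if it is non-negative on all spanning trees. The linear programming (LP) relaxation of $F_1$ is the polytope $P_1$ given by

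$$\langle\ell\rangle\ge0,\qquad\langle X_i\ell\rangle\ge0,\qquad i\in E,\ \ell\text{ valid}.$$

A point has *level* $k$ if its functional extends to polynomials of higher degree so that $\langle p^2\ell\rangle\ge0$ for every valid $\ell$ and every $p$ of degree at most $k$. This is the Lasserre hierarchy over the spanning tree polytope.

A 0-1 valued polynomial equals its own square. Hence a point of level $k\ge2$ is semidefinite, lies in $P_1$, and satisfies the triangle inequalities and $k$ full levels of RLT. It is also feasible for the subgraph enumeration formulation of [20] for every factor $K\le k$ of $n-1$. In the notation of that paper, take $s_H$ and $t_{Hj}$ equal to $\langle\prod_{i\in H}X_i\rangle$ and $\langle X_j\prod_{i\in H}X_i\rangle$, divided by $\binom{n-2}{K-1}$.

For an affine $f$ with integer coefficients, the *Boros-Hammer inequality* is

$$\langle f(f-1)\rangle\ge0. \tag{1}$$

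For disjoint $S,T\subseteq E$ and an integer $\alpha$, it has the following special cases.

| Inequality | $f$ |
|---|---|
| clique | $X(S)-\alpha$ |
| cut | $X(S)-X(T)$ |
| generalized cut | $X(S)-X(T)-\alpha$ |
| hypermetric | any $f$ with constant term zero |

For a real affine $f$, the *gap inequality* is

$$\langle f^2\rangle\ge\min\{f(\mathbf x)^2:\mathbf x\text{ is a spanning tree of }G\}. \tag{2}$$

The gap inequalities of [14] take the minimum over $\mathbb B^m$, so they follow from (2). Applied to $f-\frac12$, they in turn imply (1).

The *violation* of (1) is

$$-\langle f(f-1)\rangle=\tfrac14-\langle(f-\tfrac12)^2\rangle ,$$

which is at most $1/4$ at a semidefinite point. Violations of $1/4$ or more are easy to handle.

**Proposition 1.** *If a rational point violates some inequality (1) by at least $1/4$, then a violated inequality (1) can be found in polynomial time.*

*Proof.* If the point is not semidefinite, Gaussian elimination gives a rational $f$ with $\langle f^2\rangle<0$. Scale $f$ to have integer coefficients and $\langle f\rangle\ge0$. Then (1) is violated.

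Otherwise, $f$ has violation $1/4$ exactly when $2f-1$ lies in the kernel of the form $(g,h)\mapsto\langle gh\rangle$. This is a system of linear Diophantine equations, which can be solved in polynomial time [13]. □

From now on, $\varepsilon\in(0,1/4)$ is a fixed rational number. A point is *deeply violated* if it violates both a clique inequality and a cut inequality by at least $1/4-\varepsilon$.

### 2.2 Fractional Points from Groups of Variables

Let $G_N$ be the graph consisting of an edge $e_0$ and $N$ further vertices, each adjacent to both ends of $e_0$. Thus $n=N+2$. Denote by $X_a$ and $\overline X_a$ the variables of the two edges at the $a$-th further vertex. The spanning trees containing $e_0$ correspond to the vectors in $\mathbb B^N$ through the substitution

$$X_{e_0}=1,\qquad \overline X_a=1-X_a. \tag{3}$$

By (3), a functional on polynomials in $X_1,\dots,X_N$ defines a point for $G_N$.

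We simulate an integer variable by the sum of a group of binary variables. Split $N=MD$ variables into groups $I_1,\dots,I_M$ of even size $D$, and put

$$\xi_i=X(I_i)-D/2. \tag{4}$$

The following algorithm prescribes the first two moments of $\xi$. Its input is a vector $\mu\in\{0,\frac12\}^M$, a rational $\delta\in(0,1]$, and a rational symmetric matrix $\Sigma\succeq\delta I$.

**Algorithm 1:**

1. Let $\Theta=1+\operatorname{tr}\Sigma$. Let $D$ be the least multiple of 4 with $D\ge 20M\Theta/\delta$ and $D\ge(16M)^{1/\varepsilon}$.
2. Let $\zeta$ be a real random vector with mean $\mu$ and covariance $\Sigma$, and put $r_i=D/2+\zeta_i$. For distinct $a,a'\in I_i$ and for $b\in I_j$, $j\ne i$, set
$$\langle X_a\rangle=\frac{\mathrm E\,r_i}{D},\qquad\langle X_aX_{a'}\rangle=\frac{\mathrm E\,r_i(r_i-1)}{D(D-1)},\qquad\langle X_aX_b\rangle=\frac{\mathrm E\,r_ir_j}{D^2}.$$
3. Return the point for $G_N$ given by (3).

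The output is rational and does not depend on the choice of $\zeta$. It is computed in time polynomial in the input size, $\Theta$ and $1/\delta$.

Every affine $f$ in $X_1,\dots,X_N$ can be written as $f=g(\xi)+\sum_ah_aX_a$, where $g$ is affine and $h$ sums to zero on each group. Step 2 gives $\langle f\rangle=\mathrm E\,g(\zeta)$ and

$$\langle f^2\rangle=\mathrm E\,g(\zeta)^2+\sum_{i=1}^M\kappa_i\sum_{a\in I_i}h_a^2,\qquad \kappa_i=\frac{D^2/4-\mathrm E\,\zeta_i^2}{D(D-1)}. \tag{5}$$

Since $\mathrm E\,\zeta_i^2\le\Theta\le D/4$, we have $\kappa_i\ge1/4$.

The next three results concern the point returned by Algorithm 1.

**Proposition 2.** *The point has level at least $n^{1-\varepsilon}$. If some $b\in\mathbb B^M$ satisfies $b\cdot\mu\in\frac12+\mathbb Z$ and $b^T\Sigma b\le\varepsilon$, then the point is deeply violated.*

*Proof.* For real $r$, consider the functional on polynomials in $D$ binary variables that maps each product of $s$ distinct variables to

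$$\frac{r(r-1)\cdots(r-s+1)}{D(D-1)\cdots(D-s+1)}.$$

Grigoriev [12] proved that it is non-negative on squares of polynomials of degree at most $k$ whenever $k\le r\le D-k$.

Choose $\zeta$ uniformly among the $2M$ vectors obtained by adding to $\mu$ a column of $\pm\sqrt M\,\Sigma^{1/2}$. Then $|\zeta_i|\le\frac12+\sqrt{M\Theta}\le D/4$. For each value of $\zeta$, take the tensor product of Grigoriev's functionals with parameters $r_1,\dots,r_M$, and then average over $\zeta$. This extends the functional of step 2. Tensor products of semidefinite forms are semidefinite, so the extension is non-negative on squares of polynomials of degree at most $D/4$.

After (3), a valid $\ell$ is non-negative on $\mathbb B^N$. It is therefore a non-negative combination of $1$, the $X_a$ and the $1-X_a$, each of which is its own square. Thus the point has level $D/4-1$, and

$$D/4-1\ge D/8\ge2MD^{1-\varepsilon}\ge n^{1-\varepsilon}.$$

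For the second claim, let $f=b\cdot\xi-\lfloor b\cdot\mu\rfloor$. By (5), $\langle(f-\frac12)^2\rangle=b^T\Sigma b\le\varepsilon$. We have $f=X(S)-\alpha$, where $S$ is a union of groups and $0\le\alpha\le|S|$, so $f$ gives a clique inequality. For any $A\subseteq S$ with $|A|=\alpha$, substitution (3) turns $X(S\setminus A)-\sum_{a\in A}\overline X_a$ into the same $f$. This gives a cut inequality with the same violation. □

We now show that a violated gap inequality can always be symmetrized within the groups.

**Proposition 3.** *If the point violates a gap inequality, then there is a real affine $g$ such that $\mathrm E\,g(\zeta)^2<1/4$ and $|g(z)|\ge1/2$ for all $z\in\mathbb Z^M$ with $\|z\|_\infty\le D/2$.*

*Proof.* The point is semidefinite, so the right-hand side of a violated inequality (2) is positive. After substituting (3) and scaling, we obtain an affine $f$ with $|f|\ge1/2$ on $\mathbb B^N$ and $\langle f^2\rangle<1/4$. A step between binary vectors that changes $f$ by less than 1 cannot change its sign.

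Decompose $f$ as in (5), with $g(z)=g(0)+\beta\cdot z$. The coefficient of $X_a$, $a\in I_i$, is $c_a=\beta_i+h_a$. Sort the coefficients within each group.

Suppose first that consecutive coefficients differ by less than 1 in every group. Exchanging the values of two consecutive variables then preserves the sign of $f$. These exchanges generate all permutations within the groups, so the sign of $f$ depends only on $\xi$. The average of $f$ over the binary vectors with $\xi=z$ is $g(z)$. Hence $|g(z)|\ge1/2$, and (5) gives $\mathrm E\,g(\zeta)^2<1/4$, as required.

Suppose instead that two consecutive coefficients in $I_i$ differ by at least 1. Then

$$\sum_{a\in I_i}h_a^2=\frac1D\sum_{a<a'\in I_i}(c_a-c_{a'})^2\ge\frac{D-1}{D},$$

so this group contributes at least $1/4-\Theta/D^2$ to (5). It follows that $\delta|\beta|^2\le\mathrm E\,g(\zeta)^2<\Theta/D^2$, and thus $|\beta|<1/20$. Equation (5) also gives $|h|<1$. Consequently, $|c_a|<1$ for all indices except possibly one, say $a_0$.

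The sign of $f$ then depends only on $X_{a_0}$, so it is an affine function $s$ with $s^2=1$. We can write

$$sf-\tfrac12=X_{a_0}\ell_1+(1-X_{a_0})\ell_0,$$

where $\ell_0$ and $\ell_1$ are affine and non-negative on $\mathbb B^N$. As in the proof of Proposition 2, this gives $\langle sf\rangle\ge1/2$. Therefore

$$\langle f^2\rangle=\langle(f-s/2)^2\rangle+\langle sf\rangle-\tfrac14\ge\tfrac14,$$

a contradiction. □

Finally, we give a sufficient condition for the point to satisfy every valid inequality.

**Proposition 4.** *If some random vector $v$ with values in $\mathbb Z^M+\mu$ satisfies $2\,\mathrm E\,vv^T+\delta I\preceq\Sigma$, then the point lies in $\mathrm{QST}(G_N)$.*

*Proof.* Let $\mathcal K$ be the convex hull of the matrices $zz^T$ with $z\in\mathbb Z^M+\mu$ and $\|z\|_\infty\le D/2-1$. By Markov's inequality, $|v|^2\le\Theta$ with probability at least $1/2$. Conditioning on this event gives $\Sigma_0\in\mathcal K$ with $\Sigma-\Sigma_0\succeq\delta I$.

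We claim that $\Sigma\in\mathcal K$. Otherwise, some symmetric $H$ satisfies

$$\operatorname{tr}(H\Sigma)<\operatorname{tr}(HY)\quad\text{for all }Y\in\mathcal K. \tag{6}$$

In particular, $\operatorname{tr}(H(\Sigma-\Sigma_0))<0$. So $H$ has a negative eigenvalue, and we scale its least eigenvalue to $-1$. In an eigenbasis of $H$, the diagonal entries of $\Sigma-\Sigma_0$ are at least $\delta$ and sum to at most $\Theta$. Hence the largest eigenvalue of $H$ is at most $\Theta/\delta$.

Let $u$ be a unit eigenvector for $-1$, and let $\rho=4M\Theta/\delta$. Round $\rho u$ to $z=\rho u+e\in\mathbb Z^M+\mu$ with $\|e\|_\infty\le1/2$. Then $zz^T\in\mathcal K$, and

$$z^THz\le-\rho^2+\rho\sqrt M+\frac{M\Theta}{4\delta}\le-\frac{\rho^2}2\le-\Theta\le\operatorname{tr}(H\Sigma).$$

This contradicts (6) and proves the claim.

Now write $\Sigma=\mathrm E\,zz^T$ with $z$ as in the definition of $\mathcal K$, and take $\zeta=\mu\pm z$ with an independent uniform sign. Then every $r_i$ is an integer in $[0,D]$. Independently in each group $I_i$, set a uniformly chosen subset of $r_i$ variables to one. The resulting random spanning tree has the moments given in step 2. □

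## 3 NP-Hardness of Separation

We reduce from the following form of set cover [6], stated in this way in [2]. An instance consists of subsets $S_1,\dots,S_p$ of a finite set $\Omega$ and a positive integer $\tau\le p$. For every constant $\Gamma>1$, it is NP-Hard to distinguish two cases:

- some $\tau$ of the subsets partition $\Omega$;
- every cover of $\Omega$ uses at least $\Gamma\tau$ subsets.

Take $\Gamma=\lceil1/\varepsilon\rceil$, $M=p+1$ and $\delta=1/(4\Gamma\tau)$. Let $\mu=(0,\dots,0,\frac12)$, and define $\Sigma$ by

$$\beta^T\Sigma\beta=\delta|\beta|^2+\sum_{\omega\in\Omega}\Big(\sum_{i:\,\omega\in S_i}\beta_i-\beta_M\Big)^2. \tag{7}$$

**Theorem 1.** *For every fixed rational $\varepsilon\in(0,1/4)$, given a rational point of level at least $n^{1-\varepsilon}$ for a graph $G_N$, it is strongly NP-Hard to distinguish the following cases:*

*(a) the point violates a clique inequality and a cut inequality by at least $1/4-\varepsilon$;*

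*(b) the point satisfies all gap inequalities (2).*

*Proof.* Apply Algorithm 1 to $\mu$, $\delta$ and $\Sigma$. The number $D$ is polynomially bounded, as are the numerators and denominators of the output. The claim on the level follows from Proposition 2.

Suppose that $\tau$ subsets partition $\Omega$. Let $b$ be their incidence vector, extended by $b_M=1$. Then $b\cdot\mu=1/2$ and $b^T\Sigma b=\delta(\tau+1)\le\varepsilon$. Proposition 2 gives (a).

Suppose that every cover uses at least $\Gamma\tau$ subsets, and that (b) fails. Take $g(z)=g(0)+\beta\cdot z$ from Proposition 3, so that

$$(g(0)+\beta_M/2)^2+\beta^T\Sigma\beta<\tfrac14. \tag{8}$$

The numbers $g(0)$ and $g(0)+\beta_M$ have absolute value at least $1/2$, while their average has absolute value less than $1/2$. They therefore have opposite signs. Hence $|\beta_M|\ge1$ and $|g(0)|\le|\beta_M|$.

By (7) and (8), $|\beta|^2<\Gamma\tau$. So the subsets $S_i$ with $|\beta_i|\ge1$ miss some $\omega\in\Omega$. The term of $\omega$ in (7) is less than $1/4$, which gives

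$$\Big|\sum_{i:\,\omega\in S_i}\beta_i\Big|>|\beta_M|-\tfrac12\ge\frac{|\beta_M|}2.$$

Consequently, some $i\le p$ satisfies $|\beta_M|/(2p)<|\beta_i|<1$.

As the integer $j$ runs from $-2p$ to $2p$, the values $g(0)+j\beta_i$ change sign, in steps shorter than 1. One of them lies in $(-1/2,1/2)$. Since $2p\le D/2$, this contradicts the choice of $g$. □

**Corollary 1.** *Separation is strongly NP-Hard for every family of inequalities that is implied by (2) and contains all clique inequalities or all cut inequalities. This includes the clique, cut, generalized cut, hypermetric, Boros-Hammer and gap inequalities, for QMSTP as well as for BQP.* □

The result carries over to metrics. Add an index $0$ with $X_0=0$, and put $d_{ij}=\langle(X_i-X_j)^2\rangle$. At our points these distances satisfy the triangle inequality. For integers $b_i$ summing to 1 and $f=\sum_ib_iX_i$,

$$\sum_{i<j}b_ib_jd_{ij}=-\langle f(f-1)\rangle .$$

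A metric is *hypermetric* if the left-hand side is non-positive for all such $b$. This property is in coNP [3]. Moreover, the violated clique inequality in Theorem 1 has $\alpha=|S|/2$, so it is the odd clique inequality of the cut polytope on $S\cup\{0\}$. We obtain the following.

**Corollary 2.** *Deciding whether a finite rational metric is hypermetric is coNP-Complete. Separating the odd clique inequalities of the cut polytope is strongly NP-Hard.* □

Let $Z_{\rm clique}$ and $Z_{\rm cut}$ denote the LP bounds obtained by adding to $P_1$ all clique inequalities and all cut inequalities, respectively. Only $0\le\alpha\le|S|$ matters in the former, because the violation is largest at $\alpha=\lfloor\langle X(S)\rangle\rfloor$. The points of Theorem 1 lie in $P_1$, so the equivalence of optimization and separation [13] gives one more consequence.

**Corollary 3.** *Computing $Z_{\rm clique}$ or $Z_{\rm cut}$ is NP-Hard under Turing reductions.* □

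## 4 Lattice Hardness of Dominating Methods

Theorem 1 leaves room for a tractable method that uses inequalities not implied by (2). To exclude it, one would like to replace case (b) by membership in $\mathrm{QST}(G)$.

That problem is not NP-Hard under many-one reductions unless NP = coNP, because both answers have short certificates. One is a violated inequality, and the other is a convex combination of polynomially many trees. The same holds for distinguishing instances with a tree of cost at most a given value from instances where $Z_{\rm clique}$ or $Z_{\rm cut}$ exceeds that value, since a basic dual solution certifies the latter. We therefore reduce from lattice problems.

A nonsingular matrix $B\in\mathbb Q^{d\times d}$, $d\ge2$, generates a lattice $L=B\mathbb Z^d$ with dual $L^*=B^{-T}\mathbb Z^d$. Let $\lambda_1(L)$ be the length of a shortest nonzero vector of $L$. Given $B$ and a rational $r>0$:

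- $\mathrm{GapSVP}_\gamma$ asks to distinguish $\lambda_1(L)\le r$ from $\lambda_1(L)>\gamma r$;
- $\mathrm{GapCVP}_\gamma$, given also $t\in\mathbb Q^d$, asks to distinguish $\operatorname{dist}(t,L)\le r$ from $\operatorname{dist}(t,L)>\gamma r$.

No polynomial time algorithm is known for either problem with $\gamma$ polynomial in $d$. Lattice cryptography assumes hardness for factors considerably larger than $\sqrt d$ [18].

We use two known facts about Gaussian measures.

**(G1)** Suppose $\lambda_1(L)>\sqrt d$, and let $t\in\mathbb R^d$. Draw $w\in L^*+t$ with probability proportional to $e^{-\pi|w|^2/4}$. Then $\mathrm E\,ww^T\preceq2I$. This follows from [18, Lemmas 3.2 and 4.2], which give the constant $2/\pi+4/(2^d-1)$.

**(G2)** Draw $v\in L$ with probability proportional to $e^{-\pi|v|^2}$. Then $\mathrm E\,vv^T\preceq I/(2\pi)$. If $\operatorname{dist}(t,L^*)>\sqrt d$, then $\mathrm E\cos(2\pi\,v\cdot t)\le1/12$. This follows from Poisson summation and [4, Lemmas 1.3 and 1.5], which give the bound $2(\sqrt{2\pi e}\,e^{-\pi})^d$.

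### 4.1 Encoding a Lattice with Binary Coefficients

A short lattice vector may have exponentially large coefficients in the given basis. Clique inequalities offer only the coefficients 0 and 1, and Algorithm 1 needs a polynomially bounded trace. The next lemma, proved in Appendix A, meets both requirements.

**Lemma 1.** *From $B$ one can compute in polynomial time matrices $C\in\mathbb Z^{M'\times M}$, $U\in\mathbb Z^{d\times M}$ and $W\in\mathbb Q^{d\times M}$, with the entries of $C$ and $W$ at most $d$ in absolute value, such that:*

*(i) if $b\in\mathbb Z^M$ and $Cb=0$, then $Wb=BUb$;*

*(ii) if $z\in\mathbb Z^d$ and $|Bz|\le d$, then $Cb=0$ and $Ub=z$ for some $b\in\mathbb B^M$;*

*(iii) if $\theta\in\mathbb R^M$ satisfies $\theta\cdot b\in\mathbb Z$ for all $b\in\mathbb Z^M\cap\ker C$, then $\theta+C^T\lambda\in\mathbb Z^M$ for some $\lambda$ with $|\lambda|^2\le M'/4$.*

### 4.2 Arbitrary Cutting Planes

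Consider an instance of $\mathrm{GapSVP}_\gamma$ with $\gamma=8\sqrt{d/\varepsilon}$. As in [11], we make one query for each coefficient of a shortest vector that might be odd.

**Algorithm 2:**

1. Scale the instance by a rational factor so that $\sqrt\varepsilon/8\le r\le\sqrt\varepsilon/4$. Compute $C$, $U$ and $W$ from Lemma 1.
2. Set $\delta=\varepsilon/(2M)$ and $\Sigma=8W^TW+M'C^TC+\delta I$.
3. For $i=1,\dots,d$, let $\mu^i\in\{0,\frac12\}^M$ be congruent modulo 1 to half of row $i$ of $U$. Apply Algorithm 1 to $\mu^i$, $\delta$ and $\Sigma$.

The bounds on $C$ and $W$ make $\Theta$ polynomial, so Algorithm 2 runs in polynomial time.

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1/4)$. Suppose that a polynomial time algorithm distinguishes deeply violated points from points of $\mathrm{QST}(G)$, even if only for the graphs $G_N$ and for points of level at least $n^{1-\varepsilon}$. Then $\mathrm{GapSVP}_\gamma$ with $\gamma=8\sqrt{d/\varepsilon}$ can be solved in polynomial time.*

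*Proof.* We show that one of the $d$ points of Algorithm 2 is deeply violated if $\lambda_1(L)\le r$, and that all of them lie in $\mathrm{QST}(G_N)$ if $\lambda_1(L)>\gamma r$.

In the first case, let $Bz$ be a shortest nonzero vector. Some $z_i$ is odd, since otherwise $Bz/2\in L$. Take $b$ from Lemma 1(ii). Then $b\cdot\mu^i\in\frac12+\mathbb Z$, and

$$b^T\Sigma b=8|Bz|^2+\delta|b|^2\le\varepsilon .$$

By Proposition 2, the $i$-th point is deeply violated.

In the second case, $\lambda_1(L)>\sqrt d$. Fix $i$, let $t$ be half of column $i$ of $B^{-T}$, and draw $w\in L^*+t$ as in (G1). For $b\in\mathbb Z^M\cap\ker C$, Lemma 1(i) gives

$$w\cdot Wb=w\cdot BUb\equiv\tfrac12(Ub)_i\equiv\mu^i\cdot b\pmod 1.$$

Apply Lemma 1(iii) to $\theta=W^Tw-\mu^i$. We obtain a random vector

$$v=W^Tw+C^T\lambda\in\mathbb Z^M+\mu^i,\qquad|\lambda|^2\le M'/4.$$

For every $u\in\mathbb R^M$,

$$\mathrm E\,(u\cdot v)^2\le2\,\mathrm E\,(Wu\cdot w)^2+\frac{M'}2|Cu|^2\le4|Wu|^2+\frac{M'}2|Cu|^2 .$$

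Thus $2\,\mathrm E\,vv^T+\delta I\preceq\Sigma$, and Proposition 4 applies. □

Theorem 2 covers every routine that returns some violated valid inequality whenever a clique inequality is violated, and likewise for cut inequalities. The returned inequality may be of any form and may exploit the spanning tree structure.

### 4.3 Arbitrary Lower Bounds

A bounding procedure need not generate cuts or even solve a convex relaxation, so it calls for a separate argument. We first observe that inequalities (1) with polynomially bounded coefficients nearly enforce semidefiniteness. The *size* of an affine function is the sum of the absolute values of its coefficients, constant included.

**Lemma 2.** *Let $\eta\in(0,1]$, $\rho=2(N+1)/\eta$ and $R\ge3(N+1)(\rho+1)$. Suppose that a point in $N$ binary variables satisfies (1) for all $f$ of size at most $R$. Let $\langle\cdot\rangle_0$ be the uniform average over $\mathbb B^N$. Then*

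$$\langle\cdot\rangle'=\frac{\langle\cdot\rangle+\eta\langle\cdot\rangle_0}{1+\eta}$$

*is semidefinite and satisfies the same inequalities.*

*Proof.* The uniform average satisfies (1), so only semidefiniteness needs proof. Put $s_0=1$ and $s_a=2X_a-1$, and let $Y=(\langle s_as_b\rangle)$. The corresponding matrix for $\langle\cdot\rangle_0$ is $I$.

Adding (1) for $f$ and for $-f$ gives $\langle f^2\rangle\ge0$. Hence $c^TYc\ge0$ for integer vectors $c$ with $3\|c\|_1\le R$. Since $Y$ has unit diagonal, its entries lie in $[-1,1]$, and its eigenvalues are at most $N+1$.

Suppose that $Yu=-\nu u$ with $|u|=1$ and $\nu>0$. Round $\rho u$ to an integer vector $c=\rho u+e$, with $|e|^2\le(N+1)/4$. Then

$$0\le c^TYc\le-\nu\rho^2+2\nu\rho|e|+(N+1)|e|^2\le-\frac{\nu\rho^2}2+\frac{(N+1)^2}4 .$$

Thus $\nu\le\eta$, and $Y+\eta I\succeq0$. □

**Theorem 3.** *Let $Z$ be either $Z_{\rm clique}$ or $Z_{\rm cut}$. Suppose that a polynomial time algorithm returns, for every QMSTP instance on a graph $G_N$, a number between $Z$ and the optimal value. Then $\mathrm{GapCVP}_\gamma$ with $\gamma=20\sqrt d$ can be solved in polynomial time.*

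*Proof.* Scale the instance so that $r=1/20$, and write its lattice as $L^*$, where $L=B\mathbb Z^d$. We must distinguish $\operatorname{dist}(t,L^*)\le1/20$ from $\operatorname{dist}(t,L^*)>\sqrt d$.

*The instance.* Apply Lemma 1 to $B$. Let $\mu\in[0,1)^M$ be the fractional part of $W^Tt$, and put

$$\delta=\frac1{2M},\qquad\Sigma=W^TW+100M'C^TC+\delta I,\qquad D=4\lceil1+\operatorname{tr}\Sigma\rceil .$$

With $N=MD$ and $\xi$ as in (4), define

$$\Phi=(\xi-\mu)^T\Sigma^{-1}(\xi-\mu).$$

On $\mathbb B^N$ we have $0\le\Phi\le2M^2D^2$. Set $\eta=1/(120M^2D^2)$, and take the least integer $R$ allowed by Lemma 2. All these numbers are polynomially bounded.

Use the graph $G_{NR}$, regarding its variables $X_p$ as $R$ copies of each of $X_1,\dots,X_N$. Evaluate $\Phi$ on the first copies. The objective is $\Phi+\Lambda\Pi$, where

$$\Pi=1-X_{e_0}+\sum_{(p,q)}X_p\overline X_q$$

and the sum runs over ordered pairs of distinct copies of the same variable. Constants can be absorbed into $Q$ because $X(E)=n-1$.

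We have $\langle\Pi\rangle\ge0$ on $P_1$. The vertices of the polytope defining $Z$ have polynomial encoding length. We can therefore compute $\Lambda$, of polynomial encoding length, such that every vertex with $\langle\Pi\rangle>0$ has objective value at least 1.

*Close targets.* Let $w\in L^*$ satisfy $|w-t|\le1/20$. By Lemma 1(i), part (iii) applies to $\theta=W^Tw$. It gives $z\in\mathbb Z^M$ with

$$z-\mu=W^T(w-t)+C^T\lambda,\qquad|\lambda|^2\le M'/4.$$

By the Cauchy-Schwarz inequality, every $u\in\mathbb R^M$ satisfies

$$(u\cdot(z-\mu))^2\le u^T\Sigma u\,\Big(|w-t|^2+\frac{|\lambda|^2}{100M'}\Big)\le\frac{u^T\Sigma u}{200}.$$

Coordinate vectors $u$ show that $\|z\|_\infty\le D/2$. So some spanning tree has $\xi=z$ and $\Pi=0$. The choice $u=\Sigma^{-1}(z-\mu)$ shows that its cost is at most $1/200$.

*Points with zero penalty.* Consider a feasible point of the relaxation with $\langle\Pi\rangle=0$. We show that its functional respects substitution (3) and the identification of copies.

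We have $x_{e_0}=1$, so $\sum_jy_{e_0j}=n-1=\sum_jx_j$. Since $y_{je_0}\le x_j$, it follows that $y_{je_0}=x_j$ for every edge $j$. The valid function $2-X_{e_0}-X_p-\overline X_p$ then gives $\langle X_j(X_p+\overline X_p)\rangle\le x_j$. The equation $\langle X_jX(E)\rangle=(n-1)x_j$ forces equality for every $p$. Thus (3) is respected.

For copies $p$ and $q$ of the same variable, let $h=X_p-X_q$. From $\langle X_p\overline X_q\rangle=\langle X_q\overline X_p\rangle=0$ we get

$$\langle h\rangle=\langle h^2\rangle=\langle hX_p\rangle=\langle hX_q\rangle=0.$$

For any third index $j$, the functions $X_j\pm h$ give cut inequalities, and by (3) they also give clique inequalities. These read $\pm2\langle hX_j\rangle\ge0$. Hence $\langle hf\rangle=0$ for all affine $f$.

Now let $f$ be an integer affine function of $X_1,\dots,X_N$ of size at most $R$. Using distinct copies and $-X_p=\overline X_p-1$, we can express it as $X(S)-\alpha$. Using distinct copies and $1=X_p+\overline X_p$, we can express it as $X(S)-X(T)$. So (1) holds for $f$ in either relaxation, and Lemma 2 provides a semidefinite functional $\langle\cdot\rangle'$.

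*Far targets.* Suppose that $\operatorname{dist}(t,L^*)>\sqrt d$, and draw $v\in L$ as in (G2). The event $\mathcal A=\{|v|\le d\}$ fails with probability at most $1/(2\pi d)\le1/12$. On $\mathcal A$, choose $b\in\mathbb B^M$ with $Cb=0$ and $Wb=v$. Then $b\cdot\mu\equiv v\cdot t\pmod1$.

Let $\phi$ be the fractional part of $v\cdot t$, and put

$$\Delta=\min\{\phi,1-\phi\},\qquad g=b\cdot(\xi-\mu),\qquad\sigma=\sqrt{\langle g^2\rangle'}.$$

The function $f=g+\phi=b\cdot\xi-\lfloor b\cdot\mu\rfloor$ has integer coefficients and size at most $R$. Since $|\langle g\rangle'|\le\sigma$,

$$0\le\langle f(f-1)\rangle'\le\sigma^2+(1-2\Delta)\sigma-\Delta(1-\Delta)=(\sigma-\Delta)(\sigma+1-\Delta).$$

Thus $\sigma^2\ge\Delta^2\ge(1-\cos(2\pi\,v\cdot t))/(2\pi^2)$. By (G2),

$$\mathrm E\big[1_{\mathcal A}\langle g^2\rangle'\big]\ge\frac{1-\frac1{12}-\frac2{12}}{2\pi^2}>\frac1{30}. \tag{9}$$

On the other hand, $b^T\Sigma u=v\cdot Wu+\delta\,b\cdot u$ for every $u\in\mathbb R^M$. Therefore

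$$\mathrm E\big[1_{\mathcal A}(b^T\Sigma u)^2\big]\le\frac{|Wu|^2}{\pi}+2\delta^2M|u|^2\le u^T\Sigma u .$$

This says that $\mathrm E[1_{\mathcal A}bb^T]\preceq\Sigma^{-1}$. Hence $\Phi-\mathrm E[1_{\mathcal A}g^2]$ is a sum of squares of affine functions, and (9) gives $\langle\Phi\rangle'>1/30$. It follows that

$$\langle\Phi\rangle=(1+\eta)\langle\Phi\rangle'-\eta\langle\Phi\rangle_0>\frac1{30}-\frac1{60}=\frac1{60}.$$

So $Z\ge1/60$ for far targets, whereas the optimal value is at most $1/200$ for close targets. Any number between $Z$ and the optimal value distinguishes the two cases. □

Theorem 3 also holds for unconstrained quadratic 0-1 programming, with $P_1$ replaced by the standard linearization constraints and the triangle inequalities. Drop $e_0$, treat $\overline X_p$ as a separate variable, and add to $\Pi$ the square of each $h=X_p+\overline X_p-1$. This square is the sum of the two linearization slacks $X_p\overline X_p$ and $(1-X_p)(1-\overline X_p)$. When both vanish, the triangle inequalities given by $h+X_j$ and $h+1-X_j$ force $\langle hX_j\rangle=0$ for every other variable $X_j$. The rest of the proof is unchanged.

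## 5 Conclusion

We showed that the clique and cut inequalities left aside in [20] are strongly NP-Hard to separate, together with the hypermetric, Boros-Hammer and gap inequalities. A point with violation $1/4$ can always be cut off in polynomial time, while detecting violation $1/4-\varepsilon$ is NP-Hard, even after $n^{1-\varepsilon}$ Lasserre levels.

We also showed that, unless gap lattice problems with factor $O(\sqrt d)$ can be solved in polynomial time, no efficient cutting plane routine or lower bound dominates these inequalities on all instances. Under that assumption, QMSTP and BQP have no counterpart of the semidefinite relaxation that captures the clique inequalities of the stable set problem. These are worst-case statements, and they do not exclude useful separation heuristics.

## A Proof of Lemma 1

Let $q$ be a common denominator of the entries of $B$. If $z\in\mathbb Z^d$ and $|Bz|\le d$, then $y=qBz$ is an integer vector with $\|y\|_\infty\le qd$. Moreover, $\|z\|_\infty<2^k$ for a polynomially bounded $k$ computable from $B^{-1}$. Introduce variables by writing

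$$z_i=\sum_{0\le j<k}2^j(z_{ij}^+-z_{ij}^-),\qquad y_i=\sum_{j\ge0:\,2^j\le qd}2^j(y_{ij}^+-y_{ij}^-).$$

Collect these variables in a vector $b'$ of length $M_0$.

Each of the $d$ equations $y=qBz$ has the form $a\cdot b'=0$ with $a$ integral. Expand $a=\sum_{j=0}^J2^ja^{(j)}$, where $a^{(j)}\in\{0,\pm1\}^{M_0}$ and $J$ is polynomially bounded. Replace the equation by

$$a^{(j)}\cdot b'+c_j-2c_{j+1}=0,\quad j=0,\dots,J,\qquad c_0=c_{J+1}=0. \tag{10}$$

Write each carry $c_j$, $1\le j\le J$, as the difference of two sums of $M_0$ new variables. Let $b$ consist of all the variables, and let $Cb=0$ be the resulting system. Define $U$ and $W$ by $Ub=z$ and $Wb=y/q$. In absolute value, the entries of $C$ are at most $2\le d$ and those of $W$ are at most $d$.

Summing (10) with weights $2^j$ gives $a\cdot b'=0$. This proves (i).

For (ii), choose a binary $b'$ that represents $z$ and $y=qBz$. Since $a\cdot b'=0$, the numbers

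$$c_j=2^{-j}\sum_{i<j}2^ia^{(i)}\cdot b'$$

are integers that satisfy (10). Their absolute values are at most $M_0$, so the carry variables can be chosen binary.

For (iii), the group $\mathbb Z^M\cap\ker C$ is a direct summand of $\mathbb Z^M$. The integer valued map $b\mapsto\theta\cdot b$ on this group therefore extends to a map $b\mapsto\theta'\cdot b$ with $\theta'\in\mathbb Z^M$. Since $\ker C$ is spanned by its integer vectors, $\theta'-\theta=C^T\lambda$ for some real $\lambda$. Subtract from $\lambda$ a nearest integer vector. As $C$ is integral, $\theta+C^T\lambda$ remains integral, and now $|\lambda|^2\le M'/4$. □
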